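# Model-Agnostic Feature Selection under Arbitrary Dependence via Threshold Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Minipatch methods select features by fitting a black-box learner to many small feature subsets. We determine, for every continuous sparse regression function $f$, what this costs when the features are arbitrarily dependent. With $M$ features and $m$ features per fit, order $(M/m)^{\kappa(f)}$ fits are necessary and sufficient to find a small feature set that retains the predictive information. The exponent $\kappa(f)$ is the threshold degree of the level sets of $f$. It can equal one for interactions of any order, and it can be arbitrarily large for functions that are easy under independence. We also characterize how accurate the learner must be. The upper bound uses $O(\log M)$ observations and yields exact selection when the signal features are identifiable. The same analysis shows that random forests are consistent in high dimensions, uniformly over feature distributions, if and only if $\kappa(f)\le1$.

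## 1 Introduction

Any regression algorithm can be turned into a feature selector: fit it to different feature subsets and compare the prediction errors. Wrapper methods (Guyon and Elisseeff, 2003), random subspace methods (Sutera et al., 2018) and the split search of a regression tree all work this way. They need no model for the response and no knowledge of the *design*, by which we mean the joint distribution of the features.

Their theory is less general. It typically assumes independent features, or an additive model, or that some feature always improves an incomplete fit (Azadkia and Chatterjee, 2021; Chi et al., 2022). Conditions of the last kind involve the unknown design, which these methods were meant to avoid. We ask for which regression functions such methods succeed under *every* design, and at what cost. Appendix A discusses further related work.

### 1.1 Minipatch Ensembles and Adaptive Sampling

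A minipatch is a small subset of the observations and features. Ensembles of minipatch fits give inexpensive leave-one-covariate-out (LOCO) importance scores (Gan et al., 2026). The LAMPS method of Liu and Zheng (2026) uses these scores to update the feature sampling probabilities. They prove exact selection for independent features, under an additive model with at most one pairwise interaction, and they analyze one correlated pair. They leave open a theory for general dependence and the efficient detection of higher-order interactions.

### 1.2 From Interaction Order to Threshold Degree

These two questions are linked, because dependence changes which interactions are hard. On the unit cube, consider

$$f_1=\tfrac16(x_1+x_2+x_3+x_4+x_1x_2+x_3x_4),\qquad f_2=x_1x_2\cdots x_s.$$

The function $f_1$ is monotone, and its interactions are accompanied by their main effects. Yet under the uniform law on $\{1100,0011,1010,0101\}$, its conditional mean given any single feature is constant. In contrast, no design can hide $f_2$ in this way. The reason is that its level sets are cut out by additive functions: $f_2>c$ exactly when $\sum_j\log x_j>\log c$.

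Say that a function has *order $k$* if it is a finite sum of bounded measurable functions of at most $k$ variables each.

**Definition 1 (Threshold degree).** The threshold degree $\kappa(f)$ of a $[0,1]$-valued function $f$ is the least $k$ such that, for all $c\in[0,1]$ and $\epsilon>0$, some $p$ of order $k$ satisfies

$$(f(x)-c)\,p(x)\ \ge\ (f(x)-c)^2-\epsilon\quad\text{for all }x.\tag{1}$$

On a finite domain, this says that every level set $\{f>c\}$ is strictly separated from its complement by a function of order $k$. For Boolean $f$, it is the classical notion of Minsky and Papert (1969).

**Contribution and organization.** We show that $\kappa(f)$ is the exact exponent of model-agnostic feature selection.

- Section 2 describes a minipatch method that adapts the observations rather than the features.
- Sections 3.1 and 3.2 prove matching bounds for each individual $f$, on both the number of fits and the accuracy of the learner.
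- Section 3.3 identifies the functions for which random forests are consistent over all high-dimensional designs. Klusowski and Tian (2024) proved such consistency for additive functions.
- Section 4 computes the exponent for index models, tree ensembles and other classes.

Our starting points are boosting on level sets (Kalai, 2007; Globus-Harris et al., 2023) and the duality for Boolean threshold degree (Aspnes et al., 1994). To our knowledge, the characterizations for feature selection and for forests are new.

## 2 Proposed Method: Level-Set Minipatch Sampling

We observe $N$ i.i.d. copies of $(X,Y)\in\mathcal X^M\times[0,1]$. The set $\mathcal X\subseteq[0,1]$ is compact, for example finite or the whole interval. Write $X^{(F)}$ for the features indexed by $F$. We assume

$$\mathbb E(Y\mid X)=f(X^{(S)}),\qquad |S|=s,$$

where $f:\mathcal X^s\to[0,1]$ is continuous. Nothing is assumed about the design. Define

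$$R(A)=\mathbb E\,\mathrm{Var}\big(f(X^{(S)})\mid X^{(A)}\big),\qquad \gamma=\min_{j\in S}R([M]\setminus\{j\}).$$

Thus $R(A)$ is the predictive accuracy lost by keeping only $A$, and $\gamma$ is the smallest population LOCO importance of a signal feature. Our first goal is a small set $A$ with small $R(A)$. When $\gamma>0$, we also want to recover $S$. When $\gamma=0$, some signal feature can be replaced by the other features, so $S$ is not identifiable.

Split the data into $B+1$ batches, and let $H$ be a base learner with predictions in $[0,1]$. The method has two modules.

- **Training on level sets.** Each minipatch takes observations that share the same current prediction, together with uniformly sampled features. The loop of stratifying, fitting and rounding is that of Globus-Harris et al. (2023).
- **Selection by occlusion.** Training is repeated with random groups of features withheld. As in group testing, a feature is discarded if it belongs to a group whose removal is harmless.

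**Algorithm 1 (Level-set minipatch training).** The input includes a withheld set $E\subseteq[M]$. Set $g_0\equiv0$. For $b=1,\dots,B$ and each $c\in\{0,1/G,\dots,1\}$:

1. Collect the observations in batch $b$ with $g_{b-1}(X_i)=c$. If there are fewer than $2n$, set $h_c\equiv c$ and go to step 4.
2. Draw $K$ independent uniform $m$-subsets $F_1,\dots,F_K$ of $[M]$. Train $H$ on the first $n$ collected observations with each feature set $F_l\setminus E$.
3. Among these $K$ fits and the constant $c$, let $h_c$ have the smallest squared error on the next $n$ observations.
4. On $\{g_{b-1}=c\}$, let $g_b$ be $h_c$ rounded to the nearest multiple of $1/G$.

Output $g_B$ and the union $\hat A$ of the feature sets of all winning fits.

**Algorithm 2 (Exact selection).**

1. Put $E_0=\emptyset$. For $t=1,\dots,T$, include each feature in $E_t$ independently with probability $1/(2s)$.
2. Run Algorithm 1 with each $E_t$. Let $\hat L_t$ be the mean squared error of its predictor on batch $B+1$.
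3. Output $\hat S=[M]\setminus\bigcup\{E_t:\hat L_t\le\hat L_0+8\epsilon\}$.

### 2.1 Hyperparameter choice

Given $1\le k\le m$ and $\alpha,\epsilon,\delta\in(0,1/2]$, take

$$B=\Big\lceil\frac{\log(1/\epsilon)}{\alpha}\Big\rceil,\quad G=\Big\lceil\frac2{\alpha\epsilon}\Big\rceil,\quad K=\Big\lceil\Big(\frac{eM}m\Big)^k\log\frac1\delta\Big\rceil,\quad T=\Big\lceil4s\log\frac M\delta\Big\rceil.$$

Take $n\ge32(\alpha\epsilon)^{-2}\log(2(K+1)/\delta)$, and batches of size at least $4n(G+1)/\epsilon$. An upper bound may replace $s$. The patch size $m$ may be much smaller than $s$.

## 3 Theoretical Guarantees

Two dual objects drive the analysis. The first is a property of $f$ alone, and gives the upper bounds. The second is a hard design, and gives the lower bounds.

**Definition 2 (Certificate).** A *$(k,\alpha,\epsilon)$-certificate*, with $0<\alpha\le1$, assigns to each $c\in[0,1]$ a random predictor $h$ such that

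$$\mathbb E_h(f(x)-h(x))^2\le(1-\alpha)(f(x)-c)^2+\alpha\epsilon\quad\text{for all }x\in\mathcal X^s.\tag{2}$$

Here $h$ is drawn from finitely many measurable $[0,1]$-valued functions of at most $k$ variables each.

Mixing $h$ with the constant $c$ shows that $\alpha$ can always be decreased.

**Definition 3 (Masking law).** A law $\mu$ on $\mathcal X^s$ is *$k$-masking* if $\mathrm{Var}_\mu f>0$ and $\mathbb E_\mu(f\mid x_w)$ is constant for every $w\subseteq[s]$ with $|w|\le k$.

A *rule* is a $[0,1]$-valued predictor $a+b\prod_{j\in w}\mathbb I(x_j\le t_j)$ with $|w|\le k$. For $k=1$, rules are stumps.

**Proposition 1.** *For each $k\ge0$, the following are equivalent.*

1. *$\kappa(f)\le k$.*
2. *There is no $k$-masking law.*
3. *For every $\epsilon>0$ and some $\alpha>0$, there is a $(k,\alpha,\epsilon)$-certificate made of rules.*

### 3.1 Feature Selection under Arbitrary Dependence: Upper Bounds

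**Assumption 1 (Base learner).** There is a class $\mathcal D$ of predictors with the following property. Let $|F|\le m$, and let $\Omega$ be an event about $X$ with positive probability. When trained on $n$ i.i.d. draws of $(X^{(F)},Y)$ given $\Omega$, the learner returns $\hat\mu$ such that, with probability at least $1-\delta$,

$$\mathbb E[(f-\hat\mu)^2\mid\Omega]\le\mathbb E[(f-h)^2\mid\Omega]+\rho$$

for all $h\in\mathcal D$ that use only features in $F$.

The learner need not estimate $\mathbb E(Y\mid X^{(F)})$, which can be very complicated under dependence. For example, least squares over rules satisfies Assumption 1 under every design, with $\mathcal D$ the class of rules and $\rho\le C\sqrt{(k\log(2mn)+\log(1/\delta))/n}$. See Appendix E.

**Theorem 1.** *Suppose that $f$ has a $(k,\alpha,\epsilon)$-certificate with predictors in $\mathcal D$, and that Assumption 1 holds with $\rho\le\alpha\epsilon/4$. Choose the hyperparameters as in Section 2.1. Then the following hold under every design.*

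1. **(Screening)** *With probability at least $1-4B(G+1)\delta$, Algorithm 1 with $E=\emptyset$ gives*
$$R(\hat A)\le\mathbb E(f-g_B)^2\le4\epsilon,\qquad|\hat A|\le B(G+1)m.$$
2. **(Exact selection)** *If $\gamma\ge16\epsilon$, Algorithm 2 gives $\hat S=S$ with probability at least $1-11TB(G+1)\delta$.*

For fixed $f$ and $\epsilon$, screening therefore takes $O((M/m)^{\kappa(f)})$ fits and, with the rule learner, $N=O(\log M)$ observations. Exact selection multiplies the number of fits by a polylogarithmic factor. The sample size depends on $f$ only through $k$ and a polynomial in $1/(\alpha\epsilon)$, so $s$ may grow.

### 3.2 Feature Selection under Arbitrary Dependence: Lower Bounds

A *minipatch procedure* sees the responses and makes adaptively chosen fits. Each fit regresses $Y$ on at most $m$ features, possibly within a subpopulation defined by earlier predictors. The procedure receives the fitted predictor and its values on the sample, and has no other access to the features. This covers wrapper methods, our algorithms, and LAMPS with bounded patch size.

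A learner is *$\rho$-accurate* if every fit is within squared $L^2$ distance $\rho$ of the true conditional mean on its patch and subpopulation. Such a learner meets the requirement of Assumption 1 for every $\mathcal D$.

**Theorem 2.** *Let $M\ge s$ and $k\ge0$, and consider either of the following cases.*

1. **(Exact learner)** *$\kappa(f)>k$, $\rho=0$, and $\epsilon>0$ is a sufficiently small constant depending on $f$.*
2. **(Approximate learner)** *$f$ has no $(k,\alpha,\epsilon)$-certificate, $\alpha\le1/2$, and $\rho=\alpha$. If $\mathcal X=[0,1]$, one may instead take $\rho=2\alpha\epsilon$.*

*Fix any $N$ and any minipatch procedure that makes at most $L$ fits and outputs a set $\hat A$ of at most $\bar s$ features. There are a placement of $S$, a design, a binary response and a $\rho$-accurate learner for which*

$$\mathbb P\big(R(\hat A)<\epsilon\big)\le L\Big(\frac{2sm}M\Big)^{k+1}+\Big(\frac{2s\bar s}M\Big)^{k+1}.\tag{3}$$

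Combining Proposition 1, Theorem 1 and the first case of Theorem 2 gives the exact order.

**Corollary 1.** *Fix a nonconstant $f$ and a sufficiently small $\epsilon$. Let $m\ge\kappa(f)$ and $M/m\to\infty$. Consider the task of finding $O(m)$ features with $R(\hat A)<\epsilon$, with probability $2/3$, for every design and every sufficiently accurate learner. The optimal number of fits is*

$$\Theta\big((M/m)^{\kappa(f)}\big).$$

The second case locates the required accuracy. Let $\mathcal X=[0,1]$, and let $\alpha_k$ be the supremum of the $\alpha$ admitting a $(k,\alpha,\epsilon)$-certificate. Suppose $\alpha_k<1/2$. If $\rho<\alpha_k\epsilon/4$, exponent $k$ suffices for error $4\epsilon$. If $\rho>2\alpha_k\epsilon$, exponent $k+1$ is necessary for error below $\epsilon$.

**Remark 1 (Access to the raw features).** Suppose each feature is observed through an unknown coding from which it can be recovered. Theorem 1 is unaffected for a $\rho$-accurate learner. In this larger model, (3) holds, up to an arbitrarily small additive term, even for procedures that read the whole data matrix.

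The lower bound also applies to exact selection whenever the hard design has $\gamma>0$.

**Proposition 2.** *Suppose that $f$ depends on each of its variables. In the first case of Theorem 2, $\gamma$ can be taken to be a positive constant independent of $M$ under either of these conditions.*

1. *$\mathcal X$ is finite and, for some $c$ that is not a value of $f$, no nonzero $p$ of order $k$ has $(f-c)p\ge0$ everywhere.*
2. *$\mathcal X=[0,1]$, $f$ is real analytic, and its restriction to some finite grid has threshold degree above $k$.*

The jump from linear to quadratic cost is not specific to minipatches. A *statistical query* returns $\mathbb E\phi(X,Y)$ to within $\tau$, for any chosen $\phi$ with $|\phi|\le1$.

**Proposition 3.** *Let $\mathcal X$ be finite, $\kappa(f)\ge2$, and $\epsilon$ sufficiently small. Finding $o(M)$ features with $R(\hat A)<\epsilon$, with probability $2/3$ under every design, requires $\Omega(\tau^2M^2)$ statistical queries.*

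### 3.3 Beyond Minipatches: Random Forests and Greedy Selection

We consider forests that average CART trees of depth $D$, each grown on $n$ observations sampled without replacement. At each level, every cell draws $m$ candidate features uniformly and takes the split that most reduces the residual sum of squares. A cell with no available split passes unchanged to the next level.

More generally, call a procedure *$k$-greedy* if each step chooses a set $w$ of at most $k$ features with the highest score, breaking ties in a fixed order. The score may be any function of $w$, its columns, the responses, the sets and columns already chosen, and external randomness. Marginal screening, forward selection with any learner, CART and gradient boosting with CART trees are all $1$-greedy.

**Theorem 3.**

1. **(Success)** *If $f$ has a $(1,\alpha,\epsilon)$-certificate made of stumps, then under every design the forest $\hat f$ satisfies*
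$$\mathbb E(\hat f-f)^2\le\epsilon+e^{-\alpha Dm/M}+C\,2^D\sqrt{D\log(2nM)/n}.$$
2. **(Failure)** *If $\kappa(f)>k\ge1$, there are a design, a random placement of $S$ and a binary response with the following property. For every $N$, a $k$-greedy procedure that chooses at most $\bar s$ features includes a signal feature with probability at most $\binom sk\,2s\bar s/M$. For $k=1$, every forest has risk at least $v-4s^2N/M$ under some placement, where $v>0$ depends only on $f$.*

**Corollary 2.** *Suppose that $M/N\to\infty$, $Dm/M\to\infty$ and $4^DD\log(2nM)/n\to0$. The risk of the forest tends to zero uniformly over all distributions with regression function $f$ if and only if $\kappa(f)\le1$.*

The failure statement concerns the actual algorithms run on data. No choice of depth, subsample size or number of candidate features avoids it.

### 3.4 Proof Sketch

**Why level sets appear.** On a subpopulation where the current prediction is $c$, the residual is $f-c$. A function $p$ satisfying (1) is correlated with this residual under every distribution for which the error exceeds $\epsilon$. One of its $k$-variable terms then improves the fit. Conditioning only changes the design, so the argument can be repeated in every stratum or tree cell.

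**Why nothing else works.** If (2) is infeasible, a separating hyperplane is a probability law under which no $k$ features improve much on a constant. We hide this law among independent noise features. The fits then reveal nothing until one patch contains $k+1$ signal features.

## 4 Case Studies

Below, $u_j$ and $v_j$ are continuous functions of $x_j$, the link $\psi$ is continuous, and $f$ takes values in $[0,1]$. The *rank* of a leaf is zero. A node whose subtrees have ranks $r_1,r_2$ has rank $r_1+1$ if they are equal, and $\max(r_1,r_2)$ otherwise. A conjunction of any length has rank one, and a tree with $\ell$ leaves has rank at most $\log_2\ell$.

**Proposition 4.**

1. **(Products, order statistics and ratios)** *We have $\kappa(f)\le1$ for $\prod_ju_j$ with $u_j\in[0,1]$, for any order statistic of $u_1,\dots,u_s$, and for $\sum_ju_j/\sum_jv_j$ with $v_j>0$.*
2. **(Unknown links)** *If $f=\psi(\sum_ju_j)$ and $\psi$ has $k$ monotone pieces, then $\kappa(f)\le k$, and this bound is attained. Suppose $\psi$ is nondecreasing and $1$-Lipschitz, and the total variations of the $u_j$ sum to at most $V/2$, where $V\ge1$. Then stumps give a $(1,\epsilon/V^2,2\epsilon)$-certificate for every $\epsilon\in(0,1]$.*
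3. **(Tree ensembles)** *On binary features, an average of $J$ trees of rank at most $r$ has $\kappa(f)\le Jr$. Equality holds for a monotone $f$ that meets the first condition of Proposition 2 with $k=Jr-1$.*
4. **(Smooth functions)** *Let $f$ be twice continuously differentiable on $[0,1]^s$, and put $\sigma_{ij}=\partial_{ij}f/(\partial_if\,\partial_jf)$. Suppose that at some interior point $\partial_1f,\dots,\partial_4f$ are nonzero and $\sigma_{12}+\sigma_{34}\ne\sigma_{13}+\sigma_{24}$. Then $\kappa(f)\ge2$, already on a finite grid.*

By the second part, additive models with an unknown monotone Lipschitz link admit exact selection under every design with $\gamma>0$. This takes $\mathrm{poly}(V,1/\gamma)\log M$ observations and a number of stump fits nearly linear in $M$.

The third part shows the price of dependence. Under independent binary features, a nonconstant monotone function is correlated with some single feature, and this remains true after conditioning on other features. Under dependence, a monotone average of $J$ conjunctions can require order $(M/m)^J$ fits, even with a strictly positive design.

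The fourth part shows that the class in Corollary 2 is thin: its smooth members must satisfy a differential equation.

## 5 Discussion

Threshold degree determines the number of fits needed for model-agnostic selection under arbitrary dependence. Its quantitative form determines the accuracy needed from the learner. Degree one marks both the boundary of linear cost and the boundary of design-free consistency for random forests.

Several limits remain. Our algorithm splits the data, and its polynomial factors are not optimized. For exact selection, the matching lower bound is proved under the conditions of Proposition 2. When $\kappa(f)\ge3$, we do not exclude faster algorithms that model the dependence among features on their original scale. Finally, transforming a continuous response may lower the exponent, although it cannot help for the binary response in the first case of Theorem 2.

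## Appendix A: Additional Related Work

**Feature selection literature.** Under product designs, the cost of finding relevant variables is described by leap exponents (Abbe et al., 2023; Joshi et al., 2024). Threshold degree plays the corresponding role when the design is arbitrary. Sutera et al. (2018) analyze random subspaces through a degree of relevance that depends on the given distribution. Cheng and Zheng (2026) study inference after adaptive minipatch sampling.

**Boosting and threshold degree literature.** Kearns and Mansour (1999) analyze trees as boosting algorithms. Kalai (2004, 2007) learns monotone index models and Lipschitz functions whose level sets are halfspaces, which anticipates the prediction bound of Theorem 1 at degree one. Globus-Harris et al. (2023) characterize when multicalibration implies optimal prediction for a given distribution. For Boolean functions, related dualities appear in Aspnes et al. (1994), Feldman (2008) and Bogdanov et al. (2016). Certificates resemble the forecasting algorithms of Ben-David and Blais (2020). The coding in Remark 1 is in the spirit of Shah and Peters (2020).

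**Random forest literature.** Consistency is known for additive models (Scornet et al., 2015; Klusowski and Tian, 2024) and under a sufficient impurity decrease condition (Chi et al., 2022). Our upper bound uses a recursion over levels, as the latter two papers do. Tan et al. (2024) relate the success of greedy trees to a staircase property under the uniform Boolean design. Our lower bound shares their idea of comparing signal features with noise features.

## Appendix B: Proofs of Proposition 1 and Its Auxiliary Lemmas

For a law $\mu$ on $\mathcal X^s$, write

$$v(\mu,c)=\mathbb E_\mu(f-c)^2,\qquad r_k(\mu)=\min_{|w|\le k}\mathbb E_\mu\mathrm{Var}_\mu(f\mid x_w).$$

By orthogonality,

$$v(\mu,c)-r_k(\mu)=\max_{|w|\le k}\mathbb E_\mu\big(\mathbb E_\mu(f\mid x_w)-c\big)^2.\tag{S1}$$

Continuous functions are dense in $L^2$. Hence $r_k(\mu)$ is also the infimum of $\mathbb E_\mu(f-h)^2$ over continuous $[0,1]$-valued $h$ of at most $k$ variables.

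**Lemma S1.** *Suppose that (2) cannot be satisfied at level $c$ using continuous predictors. Then some law $\mu$ has*

$$r_k(\mu)\ge(1-\alpha)v(\mu,c)+\alpha\epsilon.$$

*In particular, $r_k(\mu)\ge\epsilon$ and $v(\mu,c)-r_k(\mu)\le\alpha v(\mu,c)$.*

**Lemma S2.** *Let $0<\epsilon\le1\le V$. Suppose that (1) holds at level $c$ with a finite sum $p=\sum_ia_i\phi_i$, where $\sum_i|a_i|\le V$ and each $\phi_i$ is a product of at most $k$ indicators $\mathbb I(x_j\le t)$. Then rules satisfy (2) at level $c$, with $(\epsilon/V^2,2\epsilon)$ in place of $(\alpha,\epsilon)$.*

**Proof of Proposition 1.** *(1) implies (2).* Suppose $\mu$ is $k$-masking, and put $c=\mathbb E_\mu f$. Then $\mathbb E_\mu[(f-c)p]=0$ for every $p$ of order $k$. Integrating inequality (1) gives $\mathrm{Var}_\mu f\le\epsilon$ for all $\epsilon>0$, a contradiction.

*(3) implies (1).* We have $(f-h)^2\ge(f-c)^2-2(f-c)(h-c)$. So any certificate yields inequality (1) with

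$$p=2(\mathbb E_hh-c)/\alpha.\tag{S2}$$

*(2) implies (3).* Fix $\epsilon\le1/3$. We first show that a certificate with continuous predictors exists for some $\alpha>0$. Otherwise, Lemma S1 with $\alpha=1/i$ gives $c_i$ and $\mu_i$ with $v(\mu_i,c_i)\ge\epsilon$ and

$$\mathbb E_{\mu_i}(f-h)^2\ge(1-1/i)\,v(\mu_i,c_i)$$

for every continuous predictor $h$ of at most $k$ variables. By compactness, a subsequence has $c_i\to c$ and $\mu_i\to\mu$ weakly. The integrands are continuous, so $r_k(\mu)\ge v(\mu,c)\ge\epsilon$. By (S1), $\mu$ is $k$-masking, a contradiction.

For each $c$, (S2) now gives a sum of continuous functions of at most $k$ variables satisfying inequality (1). Approximate each term uniformly by a function that is constant on the cells of a fine grid. The result has the form required in Lemma S2 and satisfies (1) with $2\epsilon$.

The same function satisfies (1) with $3\epsilon$ at all levels near $c$. Finitely many such neighborhoods cover $[0,1]$, so one bound $V$ works for all levels. Lemma S2 gives a $(k,3\epsilon/V^2,6\epsilon)$-certificate made of rules. Since $\epsilon$ was arbitrary, the claim follows.  ∎

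**Proof of Lemma S1.** In $C(\mathcal X^s)$, take the convex hull of the functions

$$(f-h)^2-(1-\alpha)(f-c)^2-\alpha\epsilon,$$

where $h$ ranges over continuous predictors of at most $k$ variables. By hypothesis, this hull avoids the open convex cone of strictly negative functions. The Hahn–Banach theorem gives a nonzero continuous functional that is nonnegative on the hull and nonpositive on the cone. By the Riesz representation theorem, it is a positive multiple of a probability law $\mu$. Taking the infimum over $h$ proves the first claim.

Since $r_k(\mu)\le v(\mu,c)$, the first claim forces $v(\mu,c)\ge\epsilon$. The other claims follow.  ∎

**Proof of Lemma S2.** Put $\eta=\epsilon/(2V)$ and $\alpha=\epsilon/V^2$. With probability $|a_i|/V$, let $h$ be $c+\eta\,\mathrm{sign}(a_i)\phi_i$ clipped to $[0,1]$. With the remaining probability, let $h=c$. Clipping cannot increase the error, so

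$$\mathbb E_h(f-h)^2\le(f-c)^2-\alpha(f-c)p+\eta^2\le(1-\alpha)(f-c)^2+\tfrac54\alpha\epsilon.\qquad∎$$

## Appendix C: Proof of Theorem 1

**Screening.** We treat any fixed $E$ disjoint from $S$. Condition on everything before iteration $b$. Put

$$\pi_c=\mathbb P(g_{b-1}=c),\qquad e_c=\mathbb E[(f-c)^2\mid g_{b-1}=c].$$

Call $c$ *heavy* if $\pi_c\ge\epsilon/(G+1)$. The other strata have total mass at most $\epsilon$.

Integrate (2) over a heavy stratum. Some $h_c^*\in\mathcal D$, using a set $w_c\subseteq S$ of at most $k$ features, has conditional error at most $(1-\alpha)e_c+\alpha\epsilon$.

Given which observations of batch $b$ fall in a stratum, they are i.i.d. from its conditional law. Each of the following events fails with probability at most $\delta$ per stratum.

- A heavy stratum contains at least $2n$ observations. Its expected count is at least $4n$, so the Chernoff bound gives failure probability at most $e^{-n/2}$.
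- Some patch contains $w_c$. Each patch does so with probability at least $\binom mk/\binom Mk\ge(m/(eM))^k$.
- The fit on the first such patch satisfies Assumption 1.
- If validation takes place, all $K+1$ validation errors are within $\alpha\epsilon/8$ of their expectations. This follows from Hoeffding's inequality and the choice of $n$.

On these events, the conditional error of $h_c$ in a heavy stratum is at most

$$(1-\alpha)e_c+\alpha\epsilon+\rho+\alpha\epsilon/4\le(1-\alpha)e_c+\tfrac32\alpha\epsilon.$$

In the other strata it is at most $e_c+\alpha\epsilon/4$, because the constant $c$ is a candidate. Rounding changes the squared error by at most $1/G\le\alpha\epsilon/2$. Summing over strata and using $e_c\le1$ gives

$$\mathbb E(f-g_b)^2\le(1-\alpha)\,\mathbb E(f-g_{b-1})^2+3\alpha\epsilon.$$

Hence $\mathbb E(f-g_B)^2\le e^{-\alpha B}+3\epsilon\le4\epsilon$, outside an event of probability $4B(G+1)\delta$. The predictor $g_B$ depends only on $\hat A$, which is a union of at most $B(G+1)$ patches. This proves the first part.

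**Exact selection.** Call run $t$ *clean* if $E_t\cap S=\emptyset$. By the above, each clean run has error at most $4\epsilon$, except with probability $4B(G+1)\delta$. Every other run omits a signal feature, so its error is at least $\gamma\ge16\epsilon$.

By Hoeffding's inequality, each $\hat L_t$ is within $\epsilon$ of its expectation, except with probability $\delta$. Then $\hat L_t-\hat L_0\le6\epsilon$ for clean runs, and $\hat L_t-\hat L_0\ge10\epsilon$ for the others. So exactly the clean runs are accepted, and no signal feature is discarded.

For $j\notin S$ and $t\ge1$, run $t$ is clean and withholds $j$ with probability at least $(2s)^{-1}(1-(2s)^{-1})^s\ge1/(4s)$. Thus every noise feature is withheld in some clean run, except with probability $Me^{-T/(4s)}\le\delta$. The total failure probability is at most

$$(T+1)\big(4B(G+1)+1\big)\delta+\delta\le11TB(G+1)\delta.\qquad∎$$

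## Appendix D: Proofs for the Lower Bounds

**Proof of Theorem 2.**

**Step 1: A hard law.** We find $\mu$ and $c$ with

$$r_k(\mu)\ge\epsilon,\qquad v(\mu,c)-r_k(\mu)\le\rho.\tag{S3}$$

In the first case, take a $k$-masking law from Proposition 1, with $c$ its mean of $f$ and $\epsilon\le\mathrm{Var}_\mu f$. In the second case, Lemma S1 gives (S3) with $\rho=\alpha$.

Suppose now that $\mathcal X=[0,1]$. If $c$ lies outside the range of $f$, a solution of (2) at the nearest point of the range also works at $c$. We may therefore choose the infeasible level inside the range, say $c=f(x^0)$. Put

$$\theta=\epsilon/r_k(\mu)\le1,\qquad\mu'=\theta\mu+(1-\theta)\delta_{x^0}.$$

Then $r_k(\mu')\ge\theta r_k(\mu)=\epsilon$ and $v(\mu',c)=\theta v(\mu,c)$. By Lemma S1,

$$v(\mu',c)-r_k(\mu')\le\epsilon\,\frac{v(\mu,c)-r_k(\mu)}{r_k(\mu)}\le\frac{\alpha\epsilon}{1-\alpha}\le2\alpha\epsilon.$$

**Step 2: The design and the learner.** Form $s$ disjoint groups $C_1,\dots,C_s$ of $\lfloor M/s\rfloor\ge M/(2s)$ features each. Any leftover features are constant. Independently for each $i$, place the $i$th signal at a uniform position in $C_i$.

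Give the signals the joint law $\mu$. Let the other features be independent of them and of each other, with the $i$th marginal of $\mu$ in group $C_i$. Let $Y$ be Bernoulli with mean $f(X^{(S)})$. For a fixed set $F$,

$$\mathbb P(|F\cap S|>k)\le\sum_{|u|=k+1}\ \prod_{i\in u}\frac{|F\cap C_i|}{\lfloor M/s\rfloor}\le\Big(\frac{2s|F|}M\Big)^{k+1}.\tag{S4}$$

The learner returns the constant $c$ for fits on the whole population with $|F\cap S|\le k$. Otherwise it returns the true conditional mean. By (S1) and (S3), it is $\rho$-accurate.

**Step 3: Simulation.** Run the procedure with every fit answered by $c$. The responses are independent of the placement of $S$, and hence so are the patches and output of this run. All its subpopulations are trivial.

By (S4), outside an event whose probability is at most the right side of (3), each patch and the output contain at most $k$ signals. The true run then coincides with the simulated run, and $R(\hat A)\ge r_k(\mu)\ge\epsilon$. This proves (3) on average over placements, and therefore for some placement.  ∎

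**Proof of Remark 1.** For each feature $j$, draw a table $\zeta_j(0),\dots,\zeta_j(Q-1)$ of independent uniform numbers in $[0,2)$. In each observation, draw independent uniform indices $U_j\in\{0,\dots,Q-1\}$ and record

$$\tilde X^{(j)}=2U_j+\big((X^{(j)}+\zeta_j(U_j))\bmod2\big).$$

For fixed tables, $\tilde X^{(j)}$ is equivalent to $(U_j,X^{(j)})$. So all conditional means, and the function $R$, are unchanged.

Except with probability $MN^2/Q$, no index repeats within a column. Conditionally on this event, the recorded matrix is independent of the responses and the placement. Step 3 then applies even if the procedure reads that matrix. Fix the tables and placement by averaging, and take $Q$ large.  ∎

**Proof of Proposition 2.** The noise features in Step 2 are independent of the signals. It therefore suffices to find a $k$-masking law under which every variable has positive LOCO importance.

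Under the first condition, the subspace $\{(f-c)p:p\text{ has order }k\}$ contains no nonzero nonnegative vector. By Stiemke's theorem of the alternative, it is orthogonal to a strictly positive vector. After normalization, this vector is a $k$-masking law with full support, as required.

Under the second condition, take a $k$-masking law $\mu_0$ on the grid, and put $c=\mathbb E_{\mu_0}f$. The nonzero signed measure $\nu=(f-c)\mu_0$ annihilates all functions of order $k$. Replace each coordinate value $t$, independently, by a uniform point of a short interval $I_t\subseteq[0,1]$ containing it. The resulting signed measure $\nu'$ still annihilates all functions of order $k$.

For short enough intervals, $\nu'$ is supported on disjoint boxes, on which $f-c$ is bounded away from zero and has the sign of $\nu'$. Hence $\nu'/(f-c)$ normalizes to a $k$-masking law with positive density on a box. An analytic function that depends on each variable does so on every box. So every LOCO importance is positive.  ∎

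**Proof of Proposition 3.** We use a standard orthogonality argument, as in Joshi et al. (2024). Let $P_S$ be the law from Step 2 for a $1$-masking law. Let $P_0$ have the same marginals, with $Y$ and all features independent. It does not depend on the placement. Put $W=dP_S/dP_0$. The norm $\|W\|$ in $L^2(P_0)$ is finite and does not depend on $M$.

For each value of $Y$, take the ANOVA decomposition in $X$ under $P_0$. Since $Y$ is binary, masking makes it independent of each single feature. So $W-1$ has components only on sets $w\subseteq S$ with $|w|\ge2$. For a query $\phi$ with components $\phi_w$,

$$(P_S\phi-P_0\phi)^2\le\|W\|^2\sum_{w\subseteq S,\ |w|\ge2}\|\phi_w\|^2.$$

We have $\sum_w\|\phi_w\|^2\le1$, and $\mathbb P(w\subseteq S)\le(2s/M)^2$ for $|w|\ge2$. By Markov's inequality, $P_0\phi$ is a valid answer except with probability $O((\tau M)^{-2})$. Thus $o(\tau^2M^2)$ queries can all be answered from $P_0$, with probability tending to one. Applying (S4) to the output completes the proof.  ∎

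## Appendix E: Proofs of Theorem 3 and Its Auxiliary Lemma

Let $P$ and $P_n$ denote population and empirical averages. Put $\ell_a=(Y-a)^2-(Y-f)^2$. For an event $\Omega$ about $X$, we have $P(\ell_a\mathbb I_\Omega)=P((f-a)^2\mathbb I_\Omega)$.

**Lemma S3.** *Let $\xi=\sup|(P_n-P)(\ell_a\mathbb I_\Omega)|$. The supremum is over $a\in[0,1]$ and intersections $\Omega$ of at most $D$ sets of the form $\{X^{(j)}\le t\}$ or $\{X^{(j)}>t\}$. Then $\mathbb E\xi\le C\sqrt{D\log(2nM)/n}$. Moreover, $\xi\le\mathbb E\xi+C\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.*

**Proof.** Write $\ell_a=a^2-2aY+(2Yf-f^2)$. It suffices to treat three fixed bounded functions multiplied by $\mathbb I_\Omega$. The sets $\Omega$ have at most $(2M(n+1)+1)^D$ traces on the sample. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables bound $\mathbb E\xi$. McDiarmid's inequality gives the tail bound.  ∎

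Apply this lemma to the $m$ features of a patch, with $D=k$. For every rule, the empirical and population excess risks differ by at most $3\xi$. So least squares over rules has $\rho\le6\xi$, as claimed in Section 3.1.

**Proof of Theorem 3.**

**Success.** By Jensen's inequality, it suffices to treat one tree. Condition on its data. For a cell $\Omega$ at depth $d<D$ with sample mean $c$, put $\mathcal E(\Omega)=P_n(\ell_c\mathbb I_\Omega)$. Integrating (2) over $\Omega$ gives a stump $h$ with

$$P((f-h)^2\mathbb I_\Omega)\le(1-\alpha)P((f-c)^2\mathbb I_\Omega)+\alpha\epsilon P(\Omega).$$

Apply the definition of $\xi$ to $\Omega$ and to its two parts under $h$. The empirical excess risk of $h$ on $\Omega$ is then at most

$$(1-\alpha)\mathcal E(\Omega)+\alpha\epsilon P(\Omega)+3\xi.$$

With probability $m/M$, the feature of $h$ is a candidate, and CART does at least as well as $h$. Otherwise, the empirical risk does not increase. Let $\mathcal E_d$ be the total empirical excess risk at depth $d$, averaged over the candidate draws. Then

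$$\mathcal E_{d+1}\le\Big(1-\frac{\alpha m}M\Big)\mathcal E_d+\frac{\alpha m}M\,\epsilon+3\cdot2^d\xi.$$

Since $\mathcal E_0\le1$, we obtain $\mathcal E_D\le e^{-\alpha Dm/M}+\epsilon+3\cdot2^D\xi$. Passing to the population risk adds at most $2^D\xi$. Lemma S3 completes this part.

**Failure.** Take a $k$-masking law $\mu$, with $c=\mathbb E_\mu f$ and $v=\mathrm{Var}_\mu f$. Necessarily $k<s$. Let the design consist of $\lfloor M/s\rfloor$ independent blocks with law $\mu$, with any leftover features constant. Let $S$ be a uniformly random block, and let $Y$ be Bernoulli with mean $f(X^{(S)})$. Then $Y$ is independent of any $k$ signal features.

For each $u\subseteq[s]$ with $|u|=k$, form a hybrid data set. In each observation, keep the signal coordinates in $u$ and redraw the remaining signal coordinates from $\mu(\cdot\mid x_u)$. In the hybrid, the blocks are i.i.d. with law $\mu$ and independent of $Y$, whichever block is $S$. So the hybrid is independent of $S$. On it, the procedure chooses a signal feature with probability at most $2s\bar s/M$.

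Use the same external randomness in all runs. Suppose the real run first meets $S$ at step $t$, by choosing $w$. Pick $u$ containing the signal coordinates of $w$.

If the run on hybrid $u$ has not met $S$ before step $t$, both runs have so far chosen the best set avoiding $S$ at every step. Their histories therefore agree. At step $t$, the set $w$ and all sets avoiding $S$ have the same scores in both runs. Since $w$ beats those sets, the hybrid run meets $S$ at step $t$. A union bound over $u$ gives $\binom sk\,2s\bar s/M$.

A CART tree is $1$-greedy and chooses at most $N$ features. So it uses a signal with probability at most $2s^2N/M$. If it uses none, its prediction at a new point is uncorrelated with $f$, conditionally on the training data. Averaging over trees,

$$\mathbb E(\hat f-f)^2\ge v-2\,\mathbb E[(\hat f-c)(f-c)]\ge v-4s^2N/M.$$

This holds on average over placements, and hence for some placement.  ∎

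Corollary 2 follows from Theorem 3 and Proposition 1.

## Appendix F: Proof of Proposition 4

For upper bounds we use the following criterion. Suppose that for each $c$, some $p$ of order $k$ has $(f-c)p>0$ wherever $f\ne c$. Then no $k$-masking law exists, so $\kappa(f)\le k$.

**Products, order statistics and ratios.** For the product, take $p=\sum_j\log\max(u_j,c/2)-\log c$ if $c>0$, and $p=1$ if $c=0$. For the $r$th largest value, take $p=\sum_j\mathbb I(u_j>c)-r+1/2$. For the ratio, take $p=\sum_j(u_j-cv_j)$.

**Unknown links.** The function $\psi-c$ changes sign at most $k$ times. Choose a zero $t_i$ at each sign change, and take $p=\pm\prod_i(\sum_ju_j-t_i)$. Equality is attained by $\sin^2(\pi\sum_{j\le k}x_j/2)$ on $\{0,1\}^k$, for which the uniform law is $(k-1)$-masking.

In the Lipschitz case, put $u=\sum_ju_j$. If $c=\psi(t)$ for some $t\in[\min u,\max u]$, then $(f-c)(u-t)\ge(f-c)^2$. The function $u-t$ is a uniform limit of linear combinations of a constant and threshold indicators. The constant is at most $V/2$ in absolute value, and the other coefficients have absolute sum at most $V/2$. For any other $c$, take $p=\pm1$. Now apply Lemma S2.

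**Tree ensembles.** A tree of rank $r$ is equivalent to a decision list whose conditions are conjunctions of at most $r$ literals (Blum, 1992). The construction does not depend on the leaf labels. Take all conjunctions of one condition from each of the $J$ lists, in lexicographic order. This gives a decision list for $f$, with conditions $\phi_i$ of order $Jr$ and values $y_i$. The function $p=\sum_i2^{-i}(2\mathbb I(y_i>c)-1)\phi_i$ meets the criterion, because the first satisfied condition dominates all later ones.

For equality, we adapt the argument of Minsky and Papert (1969). Put $q=Jr$, and take $q$ disjoint blocks of $4q^3$ features. Let $z_i$ count the zeros in block $i$. Assign $r$ blocks to each tree, and let the tree indicate whether one of its blocks has $z_i=0$. Testing the blocks in turn gives rank at most $r$. The average $f$ is monotone. For $c=1/(2J)$, it exceeds $c$ exactly when some $z_i=0$.

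Suppose that $p\ne0$ has order less than $q$ and $(f-c)p\ge0$. Average $p$ over permutations within blocks. This gives a polynomial $P(z_1,\dots,z_q)$ of degree less than $q$. It is nonzero, because the values of $p$ on an orbit cannot have opposite signs.

For $a_1,\dots,a_q\in[q]$, substitute

$$z_i(t)=a_i(t-2i+1)^2,\qquad t=0,1,\dots,2q.$$

These are valid counts. We have $P(z(t))\ge0$ for odd $t$ and $P(z(t))\le0$ for even $t$. Since the degree in $t$ is less than $2q$,

$$\sum_{t=0}^{2q}(-1)^t\binom{2q}tP(z(t))=0.$$

Every term is nonpositive, so every term vanishes. Taking $t=0$ and varying the $a_i$ shows that $P$ vanishes on a grid with $q$ values per coordinate. Its degree is less than $q$, so $P=0$, a contradiction. This verifies the first condition of Proposition 2 and gives $\kappa(f)\ge q$.

**Smooth functions.** Let $x^0$ be the given point. For $\omega\in\{\pm1\}^4$ with $\sum_i\omega_i=0$, move coordinate $i\le4$ by $t\omega_i/\partial_if(x^0)$. By Taylor's theorem, the value of $f$ at the new point is

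$$f(x^0)+\frac{t^2}2\sum_{i,j\le4}\sigma_{ij}\omega_i\omega_j+o(t^2).$$

Compare the pairs $\omega=\pm(1,1,-1,-1)$ and $\omega=\pm(1,-1,1,-1)$. The quadratic term is constant within each pair. Between the pairs, it differs by $2t^2(\sigma_{12}+\sigma_{34}-\sigma_{13}-\sigma_{24})\ne0$. For small $t$, some level $c$ therefore strictly separates the pairs.

The two pairs have the same values in each coordinate, so every additive function has the same sum over both. No additive function separates them, and $\kappa(f)\ge2$ on a grid containing these four points.  ∎
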